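# A direct proof of Song's Lagrangian duality theorem for invex set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song proved a Lagrangian duality theorem for local weak minima of invex set-valued problems, assuming ordering cones with nonempty interior, pseudo-Lipschitz data, a domain condition and a Robinson-type constraint qualification. We prove it from the definitions with one separation argument. The Lipschitz hypothesis on the objective and the domain condition are not needed, and the regularity hypotheses on the constraint can be weakened to the Slater condition. The method also covers Benson proper minima when the cone ordering the objective has a weakly compact base.

**Keywords:** Set-valued optimization, invexity, Clarke tangent cone, Slater condition, Lagrangian duality.

## 1. Introduction

Lagrangian duality for set-valued vector optimization was established under convexity by Corley (1987). Multiplier and duality theorems under weaker global convexity assumptions were given by Song (1997b), Yang, Li and Wang (2001), and Long and Peng (2013). Invex set-valued functions, defined through the Clarke tangent cone at a single point, were studied by Sach and Craven (1991a;b) and Sach, Yen and Craven (1994). For this class, Song (1997a, Theorem 3) showed that, under regularity assumptions, a local weak minimum value is a global weak maximum value of the Lagrangian dual. That proof imports a Fritz John theorem, two calculus rules for Clarke derivatives and a characterization of invexity. It then derives a Kuhn–Tucker condition and converts it into a Lagrangian condition.

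The proof in this note needs none of these intermediate results. It rests on two observations. First, the constraint qualification is needed only to supply one strictly feasible point. Second, if we separate the image of the very tangent cone that defines invexity, the separating functional is a Clarke normal with zero $X^*$-component. For such a normal, the definition of invexity is already the global Lagrangian inequality. The only outside result used is the Hahn–Banach separation theorem.

The argument removes two of Song's hypotheses (Corollary 1) and avoids a step of the original proof that is not valid as stated (Example 1). We also apply it to the duality theorem for proper minima.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real normed spaces, $S\subset Y$ and $Q\subset Z$ are pointed closed convex cones, and $\operatorname{int}Q\neq\emptyset$. For a convex cone $P$, we write $P^+$ for the set of continuous linear functionals that are nonnegative on $P$. Recall that if $\operatorname{int}P\ne\emptyset$, then $\operatorname{int}P$ is dense in $P$, $P+\operatorname{int}P\subset\operatorname{int}P$, and each nonzero element of $P^+$ is positive on $\operatorname{int}P$.

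Let $F:X\to2^Y$ and $G:X\to 2^Z$ have nonempty values on a set $A\subset X$. Put $\hat F(x)=F(x)+S$ and $\hat G(x)=G(x)+Q$. The primal problem is

$$\min F(x)\quad\text{s.t. } x\in E=\{x\in A\mid G(x)\cap(-Q)\neq\emptyset\}.\tag{1}$$

We fix once and for all

$$x_0\in A,\qquad y_0\in F(x_0),\qquad z_0\in G(x_0)\cap(-Q).$$

When $\operatorname{int}S\ne\emptyset$, the pair $(x_0,y_0)$ is a *local weak minimum solution* of (1) if $F(x)-y_0$ misses $-\operatorname{int}S$ for all $x\in E$ near $x_0$. It is a *global* one if this holds for all $x\in E$.

The *Clarke tangent cone* $C_\Omega(p)$ to a set $\Omega$ at $p\in\Omega$ consists of the vectors $d$ with the following property: whenever $p_n\in\Omega$, $p_n\to p$ and $h_n\to0^+$, there are $d_n\to d$ with $p_n+h_nd_n\in\Omega$. It is a cone containing $0$. It is convex, because applying the property for a second vector $d'$ at the points $p_n+h_nd_n$ gives $d+d'\in C_\Omega(p)$. Apart from convexity, we use only the special case

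$$d\in C_\Omega(p)\ \Longrightarrow\ p+d_n/n\in\Omega\ \text{ for some sequence } d_n\to d.\tag{2}$$

The notation $w\in C\hat G(x_0,z_0)(u)$ means that $(u,w)\in C_{\operatorname{gr}\hat G}(x_0,z_0)$, where $\operatorname{gr}$ denotes the graph, and likewise for other maps.

The map $\hat G$ is *pseudo-Lipschitz* at $(x_0,z_0)$ if, for some $l>0$ and some neighborhoods $U$ of $x_0$ and $V$ of $z_0$,

$$\hat G(x')\cap V\subset\hat G(x)+l\|x-x'\|B_Z\quad\text{for all }x,x'\in U,$$

where $B_Z$ is the closed unit ball of $Z$.

Define

$$M=\{(x,y,z)\mid x\in A,\ y\in\hat F(x),\ z\in\hat G(x)\},$$

$$K=\{(v,w)\mid (u,v,w)\in C_M(x_0,y_0,z_0)\text{ for some }u\in X\}.$$

Thus $K$ is a convex cone in $Y\times Z$ containing $0$.

As in Song (1997a), $(F\times G)|_A$ is *invex* at $(x_0,y_0,z_0)$ if the following holds. Whenever $(x^*,-y^*,-z^*)$ is a Clarke normal to $M$ at that point, that is, a continuous linear functional nonpositive on $C_M(x_0,y_0,z_0)$, each $(x,y,z)\in M$ admits an $\eta\in X$ with

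$$\langle y^*,y-y_0\rangle+\langle z^*,z-z_0\rangle\ge\langle x^*,\eta\rangle .$$

We need only the case $x^*=0$, which reads

$$(y^*,z^*)\in K^+\ \Longrightarrow\ \langle y^*,y-y_0\rangle+\langle z^*,z-z_0\rangle\ge0\ \text{ for all }(x,y,z)\in M.\tag{3}$$

**Lemma 1** *Suppose that $w_n\to w$, that $z_0+w\in-\operatorname{int}Q$, and that $z_0+w_n/n\in\hat G(x_n)$ for large $n$. Then $G(x_n)\cap(-\operatorname{int}Q)\neq\emptyset$ for large $n$.*

**Proof.** For large $n$,

$$z_0+\tfrac1n w_n=\left(1-\tfrac1n\right)z_0+\tfrac1n(z_0+w_n)\in-Q-\operatorname{int}Q\subset-\operatorname{int}Q.$$

Subtracting a suitable element of $Q$ gives a point of $G(x_n)$, which is still in $-\operatorname{int}Q$. ∎

## 3. Main results

We begin by reducing Song's constraint qualification to the *Slater condition*

$$G(A)\cap(-\operatorname{int}Q)\neq\emptyset.\tag{4}$$

**Proposition 1** *Condition (4) holds if $\hat G$ is pseudo-Lipschitz at $(x_0,z_0)$ and*

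$$0\in\operatorname{int}\overline{z_0+C\hat G(x_0,z_0)(C_A(x_0))}.\tag{5}$$

**Proof.** The set $-\operatorname{int}Q$ has points arbitrarily near $0$, so it meets the closure in (5). Being open, it meets the set itself. Hence $z_0+w\in-\operatorname{int}Q$ for some $u\in C_A(x_0)$ and $w\in C\hat G(x_0,z_0)(u)$. By (2), there are $u_n\to u$ and $(u_n',w_n')\to(u,w)$ with

$$x_n:=x_0+u_n/n\in A,\qquad z_0+w_n'/n\in\hat G(x_0+u_n'/n).$$

For large $n$, the pseudo-Lipschitz property gives $w_n$ with $z_0+w_n/n\in\hat G(x_n)$ and $\|w_n-w_n'\|\le l\|u_n-u_n'\|$. Then $w_n\to w$, and Lemma 1 yields (4). ∎

The next statement is the separation step. For weak minima it will be used with $P=S$.

**Proposition 2** *Let $(F\times G)|_A$ be invex at $(x_0,y_0,z_0)$ and let (4) hold. Let $P\subset Y$ be a convex cone with nonempty interior such that $K$ misses*

$$W=(-\operatorname{int}P)\times(-z_0-\operatorname{int}Q).$$

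*Then there are $y^*\in P^+\setminus\{0\}$ and $z^*\in Q^+$ with $\langle z^*,z_0\rangle=0$ and*

$$\langle y^*,y-y_0\rangle+\langle z^*,z\rangle\ge0\quad\text{for all }x\in A,\ y\in F(x),\ z\in G(x).\tag{6}$$

**Proof.** Since $K$ is a convex cone and $W$ is open and convex, the separation theorem gives $(y^*,z^*)\in K^+$ that is negative on $W$. In other words,

$$\langle y^*,s\rangle+\langle z^*,z_0+q\rangle>0\quad\text{for all }s\in\operatorname{int}P,\ q\in\operatorname{int}Q.\tag{7}$$

By continuity, the left side is nonnegative on $P\times Q$. Scaling $s$ and $q$ separately gives $y^*\in P^+$ and $z^*\in Q^+$. Taking $s=0$ and $q=0$ gives $\langle z^*,z_0\rangle\ge0$, and equality holds because $z_0\in-Q$. Now (6) follows from (3).

By (4), choose $\bar x\in A$ and $\bar z\in G(\bar x)\cap(-\operatorname{int}Q)$, and recall that $F(\bar x)\ne\emptyset$. If $y^*=0$, then (6) gives $\langle z^*,\bar z\rangle\ge0$, while (7) with $q=-\bar z$ gives $\langle z^*,\bar z\rangle<0$. So $y^*\neq0$. ∎

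We turn to the dual problem. Let $L^+(Z,Y)$ consist of the continuous linear operators $\Lambda:Z\to Y$ with $\Lambda(Q)\subset S$. For such $\Lambda$, put

$$L_\Lambda=\bigcup_{x\in A}\bigl(F(x)+\Lambda G(x)\bigr),\qquad H(\Lambda)=\{y\in L_\Lambda\mid (L_\Lambda-y)\cap(-\operatorname{int}S)=\emptyset\}.$$

Thus $H(\Lambda)$ is the set of global weak minimum values of $F+\Lambda G$ on $A$. The dual of (1) is

$$\max H(\Lambda)\quad\text{s.t. }\Lambda\in L^+(Z,Y).\tag{8}$$

For $\Lambda_0\in L^+(Z,Y)$, the pair $(\Lambda_0,y_0)$ is a *global weak maximum solution* of (8) if $y_0\in H(\Lambda_0)$ and $y_0-H(\Lambda)$ misses $-\operatorname{int}S$ for every $\Lambda\in L^+(Z,Y)$.

**Theorem 1** *Suppose that $\operatorname{int}S\neq\emptyset$, that $(F\times G)|_A$ is invex at $(x_0,y_0,z_0)$, and that (4) holds. Let $(x_0,y_0)$ be a local weak minimum solution of (1). Then (8) has a global weak maximum solution of the form $(\Lambda_0,y_0)$, with $\Lambda_0z_0=0$.*

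**Proof.** Let $(v,w)\in K$ with $z_0+w\in-\operatorname{int}Q$. By (2), there are $x_n\to x_0$, $v_n\to v$ and $w_n\to w$ with $(x_n,\,y_0+v_n/n,\,z_0+w_n/n)\in M$. By Lemma 1,

$$x_n\in E\quad\text{and}\quad v_n/n\in F(x_n)+S-y_0\quad\text{for large }n.\tag{9}$$

If $v\in-\operatorname{int}S$, then for large $n$ the set $F(x_n)-y_0$ meets $v_n/n-S\subset-\operatorname{int}S$, contrary to local weak minimality. Hence Proposition 2 applies with $P=S$ and provides $y^*$ and $z^*$.

Choose $e\in S$ with $\langle y^*,e\rangle=1$, and set

$$\Lambda_0z=\langle z^*,z\rangle e.\tag{10}$$

Then $\Lambda_0\in L^+(Z,Y)$ and $\Lambda_0z_0=0$, so $y_0\in F(x_0)+\Lambda_0G(x_0)$. Inequality (6) says that $y^*$ is nonnegative on $L_{\Lambda_0}-y_0$. Since $y^*$ is negative on $-\operatorname{int}S$, we get $y_0\in H(\Lambda_0)$.

Finally, let $\Lambda\in L^+(Z,Y)$ and let $y$ satisfy $y_0-y\in-\operatorname{int}S$. As $\Lambda z_0\in-S$, the point $y_0+\Lambda z_0-y$ of $L_\Lambda-y$ lies in $-\operatorname{int}S$. Therefore $y\notin H(\Lambda)$. ∎

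Proposition 1 and Theorem 1 together give Song's theorem.

**Corollary 1** *(Song, 1997a, Theorem 3.) Let $S$ and $Q$ have nonempty interior, and suppose that*

(a) *$(F\times G)|_A$ is invex at $(x_0,y_0,z_0)$;*

(b) *$\hat G$ is pseudo-Lipschitz at $(x_0,z_0)$;*

(c) *the constraint qualification (5) holds.*

*Let $(x_0,y_0)$ be a local weak minimum solution of (1). Then $(\Lambda_0,y_0)$ is a global weak maximum solution of (8) for some $\Lambda_0\in L^+(Z,Y)$.*

The original statement also requires that $\hat F$ be pseudo-Lipschitz at $(x_0,y_0)$ and that

$$\operatorname{dom}C\hat F(x_0,y_0)\supset\operatorname{dom}C\hat G(x_0,z_0)\cap C_A(x_0).$$

Neither assumption has been used.

**Remark 1** The individual devices above are known. Separating a tangent cone from an open set of improving directions is the standard way to obtain Fritz John multipliers; see Corley (1988) for set-valued problems. The convex combination in Lemma 1 occurs in the proof of Theorem 4 of Song (1997a). The Lipschitz estimate in Proposition 1 occurs in the proof of Proposition 3 there, and in the calculus of Aubin and Frankowska (1990, Chapter 5). For smooth programs, Proposition 1 is the familiar fact that the Mangasarian–Fromovitz condition yields strictly feasible points. The rank-one operator (10) and the final weak duality argument are standard, and are the ones Song uses.

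For $A=X$, Song (1997a, Remark 2) attributes a passage from Kuhn–Tucker to Lagrangian conditions to Sach and Craven (1991b). Corollary 1(c) of Song (1997a), also for $A=X$, deduces (5) from a Slater-type condition and invexity of $G$. The saving here comes from going in the opposite direction, from (5) to (4), and from separating $K$ without ever expressing it through $C\hat F$, $C\hat G$ and $C_A$.

The following example shows that splitting $K$ in that way can lose information.

**Example 1** Take $X=Y=Z=\mathbb R$, $A=S=Q=[0,\infty)$, $F(x)=\{-|x|\}$, $G(x)=\{-1\}$ and $(x_0,y_0,z_0)=(0,0,-1)$. Both $\hat F$ and $\hat G$ are Lipschitz. The set $M=\{x\ge0,\ y\ge-x,\ z\ge-1\}$ is convex, so invexity holds with $\eta=x-x_0$.

The Clarke tangent cone to the graph of the unrestricted map $\hat F\times\hat G$ at $(x_0,y_0,z_0)$ is $\{(u,v,w)\mid v\ge|u|,\ w\ge0\}$. Hence

$$C(\hat F\times\hat G)(x_0,y_0,z_0)(C_A(x_0))=[0,\infty)^2,\qquad\text{whereas}\qquad K=\mathbb R\times[0,\infty).$$

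The pair $(y^*,z^*)=(1,0)$ is nonnegative on the first cone and has $\langle z^*,z_0\rangle=0$, so it satisfies Song's Kuhn–Tucker condition. However, $\Lambda z_0=0$ forces $\Lambda=0$, and $x_0$ does not minimize $F$ on $A$. Thus the implication (i) ⇒ (ii) in Proposition 3 of Song (1997a), through which the original proof passes, fails as stated. The duality theorem itself is unaffected, as Corollary 1 shows.

We finish with proper minimality, where $\operatorname{int}S$ may be empty. A *base* of $S$ is a convex set $B$ with $0\notin B$ and $S=\operatorname{cone}B$. Following Benson (1979), a point $y$ of a set $\Omega\subset Y$ is *properly minimal* in $\Omega$ if

$$\overline{\operatorname{cone}}(\Omega+S-y)\cap(-S)=\{0\}.$$

Let $\tilde H(\Lambda)$ be the set of properly minimal points of $L_\Lambda$.

**Theorem 2** *Suppose that $S$ has a weakly compact base $B$, that $(F\times G)|_A$ is invex at $(x_0,y_0,z_0)$, and that (4) holds. Let $y_0$ be properly minimal in $F(E)$. Then $y_0\in\tilde H(\Lambda_0)$ for some $\Lambda_0\in L^+(Z,Y)$ with $\Lambda_0z_0=0$. Moreover, $y_0-\tilde H(\Lambda)$ misses $-S\setminus\{0\}$ for every $\Lambda\in L^+(Z,Y)$.*

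**Proof.** The set

$$D=\{v\mid(v,w)\in K\text{ for some }w\in-z_0-\operatorname{int}Q\}$$

is convex. The derivation of (9) used neither minimality nor $\operatorname{int}S$, so $D\subset\overline{\operatorname{cone}}(F(E)+S-y_0)$. The closure of $\{0\}\cup\operatorname{cone}D$ is therefore a closed convex cone that misses the weakly compact convex set $-B$. This cone is weakly closed, so strict separation gives $\ell\in Y^*$ that is nonnegative on $D$ and positive on $B$.

Proposition 2 now applies to the half-space $P=\{y\mid\langle\ell,y\rangle\ge0\}$. The resulting $y^*$ is positive on $\operatorname{int}P\supset S\setminus\{0\}$. Choose $e\in S$ with $\langle y^*,e\rangle=1$ and define $\Lambda_0$ by (10). As before, $\Lambda_0\in L^+(Z,Y)$, $\Lambda_0z_0=0$ and $y_0\in L_{\Lambda_0}$. By (6), $y^*$ is nonnegative on $\overline{\operatorname{cone}}(L_{\Lambda_0}+S-y_0)$, so $y_0\in\tilde H(\Lambda_0)$.

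For any $\Lambda\in L^+(Z,Y)$ we have $y_0=(y_0+\Lambda z_0)-\Lambda z_0\in L_\Lambda+S$. Hence $y\in\tilde H(\Lambda)$ and $y_0-y\in-S$ together force $y=y_0$. ∎

In view of Proposition 1, Theorem 2 contains Theorem 5 of Song (1997a). It dispenses with the two assumptions mentioned after Corollary 1, and with the near convexlikeness of $F$ that is required there when the base is only weakly compact.
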